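\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\THB}{\textup{TH}}
\newcommand{\conv}{\textup{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Threshold Approach to the $K_i$ Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gouveia and Pfeiffer that the $K_i$-$p$-hole facets of the $K_i$-free polytope hold on its $\lceil i/2\rceil$-th theta body. The main step is a general fact: on any set of $0/1$ points, a valid inequality with at most $d$ variables on each side is certified by squares of polynomials of degree at most $d$. The same fact shows that the theta bodies of every subset of $\{0,1\}^n$ converge within $\lceil n/2\rceil$ steps.
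\end{abstract}

\maketitle

\section{Introduction}

A relaxation of a $0/1$ polytope is often judged by which facets of the polytope it respects. For the \emph{theta bodies} of Gouveia, Parrilo and Thomas \cite{gpt}, which extend a construction of Lov\'asz \cite{lovasz}, this is a question about writing linear functions as sums of squares of low degree. Such representations are usually built by hand, one family of facets at a time. In this paper we show that for the \emph{$K_i$-cover problem} most of that work can be replaced by counting variables.

Let $\KK_j(G)$ denote the set of $j$-vertex cliques of a graph $G$. A subset of $\KK_{i-1}(G)$ is a \emph{$K_i$-cover} if every $K_i$ in $G$ contains one of its members, and the complement of a $K_i$-cover is called \emph{$K_i$-free}. For $i=2$ these are the vertex covers and the stable sets. Finding a lightest cover is the same as finding a heaviest $K_i$-free set, so we work with the polytope $P_i(G)$ whose vertices are the characteristic vectors of the $K_i$-free sets.

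Conforti, Corneil and Mahjoub \cite{conforti} found facets of $P_i(G)$ that come from odd cycles of cliques, called $K_i$-$p$-holes, and asked whether they can be separated in polynomial time. The main theorem of Gouveia and Pfeiffer \cite[Lemma 3.4]{gp}, which also appears in \cite{thesis}, is that for $i\ge3$ all of these facets hold on the $\lceil i/2\rceil$-th theta body. Thus one semidefinite program enforces them all, with no need for separation.

Theirs is the only earlier proof we know. It assembles a certificate from four explicit families of idempotents: one that telescopes along a chain of monomials, one that joins two such chains through a generator of the ideal, and two that go around the hole. We keep their use of idempotents, their idea of halving a clique, and their intermediate inequality for a single clique, which is \eqref{local} below. Our contribution is to show that this inequality needs no tailored certificate. It has one merely because it is true and its variables can be divided between its two sides (Lemma \ref{threshold}). This removes the chains of monomials and all use of the generators of the ideal, and it yields the clique inequalities with no further work. For the passage around the hole, we use a single product of two linear factors in place of the last two families.

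The paper is organized as follows. Section 2 defines theta bodies. Section 3 proves the theorem directly from that definition. Section 4 applies the same lemma to arbitrary $0/1$ polytopes and recalls why the level $\lceil i/2\rceil$ is optimal. We do not revisit the results on triangles that \cite[Section 4]{gp} deduces from theorems of Laurent and Krivelevich.

\section{Theta bodies}

We need very little of the theory in \cite{gpt}. Let $V\subseteq\{0,1\}^n$ be nonempty, with vanishing ideal $I$. For polynomials $f$ and $g$ we write $f\equiv g$ if $f-g\in I$, that is, if they agree on $V$. For $d\ge1$, we call $f$ \emph{$d$-sos} if $f\equiv\sum_j h_j^2$ for some polynomials $h_j$ of degree at most $d$. The $d$-th theta body is
$$\THB_d(I)=\{x\in\RR^n : f(x)\ge0 \text{ for every $d$-sos $f$ with } \deg f\le1\}.$$
It contains $\conv(V)$, since a $d$-sos polynomial is nonnegative on $V$.

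An \emph{idempotent} is a polynomial whose values on $V$ lie in $\{0,1\}$. It agrees on $V$ with its own square, so any nonnegative combination of idempotents of degree at most $d$ is $d$-sos.

In the $K_i$-free problem there is one variable for each member of $\KK_{i-1}(G)$, and so each $K_i$ in $G$ has $i$ variables. The set $V$ consists of the $0/1$ vectors in which every $K_i$ has a variable equal to $0$. For instance, if $i=3$ and $a,b,c$ are the variables of a triangle, then
\begin{equation}\label{example}
2-a-b-c=(1-ab-c)+(1-a)(1-b)
\end{equation}
is a sum of two quadratic idempotents. Hence $a+b+c\le2$ holds on $\THB_2(I)$.

\section{Polynomial-time relaxation}

Let $i\ge3$, and let $p=2k+1\ge3$. A \emph{$K_i$-$p$-hole} in $G$ is a union $H$ of distinct $i$-cliques $G_1,\dots,G_p$, indexed mod $p$, two of which have a $K_{i-1}$ in common exactly when they are consecutive. The $p$ shared copies of $K_{i-1}$ are distinct. (This is automatic for $p\ge5$, where no three indices are pairwise consecutive, and it is part of the definition for $p=3$.) Each $G_l$ therefore has two shared variables and $i-2$ \emph{private} ones. The \emph{hole inequality} is
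\begin{equation}\label{hole}
\sum_{j\in H}x_j\le k(2i-3)+i-2,
\end{equation}
where the sum runs over these shared and private variables, exactly as in the proof in \cite{gp}. The facets found in \cite{conforti} come from induced holes, but we will not need $H$ to be induced.

We begin with a lemma that holds for every $V\subseteq\{0,1\}^n$. The case $g=0$ is the familiar fact that level $d$ captures every constraint on $d$ variables; see, for example, \cite{rothvoss}. The proof uses the classical layer cake decomposition \cite[Theorem 1.13]{liebloss}, though we have not seen it put to this use.

\begin{lemma}\label{threshold}
Let $f$ and $g$ be polynomials, each involving at most $d$ variables. If $f\ge g$ on $V$, then $f-g$ is $d$-sos.
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_m$ be all the values taken by $f$ or $g$ on $V$, and let $[f\ge t]$ be $1$ where $f\ge t$ and $0$ elsewhere. On $V$ we have $f=t_0+\sum_{r=1}^m(t_r-t_{r-1})[f\ge t_r]$, and likewise for $g$. Hence, on $V$,
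$$f-g=\sum_{r=1}^m(t_r-t_{r-1})\bigl([f\ge t_r]-[g\ge t_r]\bigr).$$
Each indicator is a function of at most $d$ binary variables, so it is given by a multilinear polynomial of degree at most $d$. Each difference of indicators is an idempotent, because $f\ge g$ on $V$.
\end{proof}

For $f=2-a-b$ and $g=c$, this produces \eqref{example}. The two sides may use different variables, so the lemma reaches inequalities in $2d$ variables.

\begin{corollary}\label{linear}
A linear inequality that holds on $V$ and involves at most $2d$ variables holds on $\THB_d(I)$.
\end{corollary}

\begin{proof}
Put at most $d$ of the variables on each side and apply Lemma \ref{threshold}.
\end{proof}

For the rest of this section, $V$ and $I$ are those of the $K_i$-free problem on $G$. We can now prove the theorem of Gouveia and Pfeiffer.

\begin{theorem}\label{main}
Let $i\ge3$ and $p=2k+1$. For every $K_i$-$p$-hole $H$ in $G$, the polynomial
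$$F=k(2i-3)+i-2-\sum_{j\in H}x_j$$
is $\lceil i/2\rceil$-sos. Hence \eqref{hole} holds on $\THB_{\lceil i/2\rceil}(I)$.
\end{theorem}

\begin{proof}
Put $d=\lceil i/2\rceil\ge2$. Call the shared variables of $G_l$ by the names $x_l$ and $x_{l+1}$, where $x_{p+1}=x_1$, and let $w_l$ be the sum of $1-y$ over its $i-2$ private variables $y$. All sums below run over $1\le l\le p$. The constant term of $F$ equals $p(i-2)+k$, so
$$F=\sum w_l+k-\sum x_l.$$
Let $u_1,\dots,u_p$ be the alternating sequence $x_1,\,1-x_1,\,x_1,\dots,x_1$. Consecutive terms add up to $1$, and $u_1=u_p=x_1$. Since $x_1^2\equiv x_1$, this gives
$$\sum u_l^2\equiv k+x_1,\qquad \sum u_l(x_l+x_{l+1})\equiv x_1+\sum x_l.$$
The difference of these two sums is $k-\sum x_l$ on $V$, and therefore
\begin{equation}\label{identity}
F\equiv\sum(w_l-x_lx_{l+1})+\sum(u_l-x_l)(u_l-x_{l+1}).
\end{equation}

Each term of the second sum is an idempotent of degree at most $2$: it is $1$ when $x_l=x_{l+1}\ne u_l$, and $0$ otherwise.

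For the first sum, note that if both shared variables of $G_l$ equal $1$ at a point of $V$, then some private variable equals $0$. Thus
\begin{equation}\label{local}
w_l\ge x_lx_{l+1}\quad\text{on } V.
\end{equation}
Moving $d-2$ of the terms $1-y$ to the right leaves $d$ variables on the right and $i-d\le d$ on the left. So $w_l-x_lx_{l+1}$ is $d$-sos by Lemma \ref{threshold}.
\end{proof}

The second sum in \eqref{identity} has classical antecedents. Its terms, like the quadratic idempotents in \cite{gp}, are slacks of Padberg's triangle inequalities \cite{padberg}. Adding triangle inequalities to obtain a cycle inequality goes back to Barahona and Mahjoub \cite{bm}, and handling an odd hole through the two values of a single variable to Lov\'asz and Schrijver \cite{ls}.

We now recover the algorithmic conclusion of \cite{gp}. Let $Q'(G)$ be the polytope cut out by
\begin{enumerate}
\item[(a)] the bounds $0\le x_j\le1$;
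\item[(b)] the clique inequalities $\sum_{j\subset K}x_j\le i-1$, for $K\in\KK_i(G)$;
\item[(c)] the inequalities \eqref{hole} of the induced $K_i$-$p$-holes with $p$ odd.
\end{enumerate}
Let $Q(G)$ be the relaxation from \cite{conforti} in which (c) is restricted to the subfamily of odd wheels. The inequalities (a) and (b) hold on $V$ and involve at most $i$ variables, so Corollary \ref{linear} applies to them. Theorem \ref{main} applies to (c). Hence
$$P_i(G)\subseteq\THB_{\lceil i/2\rceil}(I)\subseteq Q'(G)\subseteq Q(G).$$
By the general theory \cite[Section 2]{gpt}, linear optimization over $\THB_d(I)$ is a semidefinite program whose matrix is indexed by the $K_i$-free sets with at most $d$ elements. For fixed $i$ and $d=\lceil i/2\rceil$, this program has polynomial size. As in \cite{gp}, the argument does not supply a separation algorithm for (c).

\section{Related Problems}

We close with two observations on the number of steps the hierarchy needs. Neither is used above.

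\subsection{An upper bound on theta convergence}
Corollary \ref{linear} makes no reference to graphs, so it applies to every $0/1$ polytope.

\begin{theorem}\label{rank}
If $I$ is the vanishing ideal of a nonempty set $V\subseteq\{0,1\}^n$, then $\THB_{\lceil n/2\rceil}(I)=\conv(V)$.
\end{theorem}

\begin{proof}
Every linear inequality valid on $V$ involves at most $2\lceil n/2\rceil$ variables, so it holds on $\THB_{\lceil n/2\rceil}(I)$ by Corollary \ref{linear}.
\end{proof}

\subsection{Optimality of the level}
Gouveia and Pfeiffer \cite[Lemma 2.2]{gp} observed that no theta body of the $K_i$-free problem below level $\lceil i/2\rceil$ cuts off any point of the cube. To see this directly, let $2d<i$, and suppose that $f\equiv\sum h_j^2$ with $\deg f\le1$ and $\deg h_j\le d$. The multilinear reduction of $f-\sum h_j^2$ has degree less than $i$. It vanishes at every $0/1$ vector with fewer than $i$ ones, since these vectors lie in $V$. It must then be zero, as otherwise it would not vanish at the characteristic vector of one of its monomials of least degree. So $f\ge0$ on all of $\{0,1\}^n$.

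The all-ones vector violates both the hole and the clique inequalities. Hence the level in Theorem \ref{main} cannot be lowered for any hole. Taking $i=n$ and $G=K_n$ shows that Theorem \ref{rank} is sharp as well.

\end{document}
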